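# Sharp Error Thresholds for Heteroscedastic Perspective M-Estimation under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately convex M-estimation can recover a sparse regression vector when blocks of observations have different, unknown noise levels. The design is standard Gaussian and the noise is Gaussian. The objective is any lower semicontinuous, jointly convex function of the residual, the regression vector, and auxiliary variables such as concomitant scales, fixed before the data are drawn. For two classes of noise levels, we prove nonasymptotic worst-case lower bounds, and we show that a weighted heteroscedastic scaled lasso attains the resulting thresholds to first order as the effective dimension $d$ of the sparse vectors grows. In the first class, the blocks have equal sizes and the levels are bounded by an arbitrary profile in unknown order; the constants match if the block size grows as well. In the second, the sizes $n_j$ are arbitrary and some unknown block $j$ has level at most $\varsigma_j$. The optimal squared error is then asymptotically $d\sum_j\varsigma_j^2n_j^{-1}/(1-d\sum_jn_j^{-1})$, provided the denominator stays above a positive constant. An example shows that the lower bounds fail for losses tailored to the design.

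## 1 Introduction

Regression data are often pooled from sources of unequal quality. When the quality of each source is unknown, it is attractive to estimate it along with the regression vector in a single convex program. We examine the statistical cost of doing so in the following setting.

**Model 1.1** The observations are
$$y=X\overline b+\varepsilon,\qquad\varepsilon=\sigma\odot e,\tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ and $e\in\mathbb R^n$ have mutually independent $\mathcal N(0,1)$ entries and $\odot$ is the entrywise product. The vector $\overline b$ is $k$-sparse: it has at most $k$ nonzero entries, of arbitrary size, where $1\le k\le p$. The rows are split into $N$ known blocks of sizes $n_1,\dots,n_N$, and $m=\min_jn_j$. The unknown vector $\sigma\in[0,+\infty[^n$ takes a constant value $\sigma_j$ on block $j$.

Convex estimation with one concomitant scale goes back to Huber [14]. A version of the lasso with one scale per block appears in [16]. Combettes and Müller [7] placed such estimators in a general model built from perspective functions. Their heteroscedastic scaled lasso [7, Example 3.10] amounts, after elimination of the scales, to the equal-weight case of
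$$\underset{b\in\mathbb R^p}{\text{minimize}}\quad\sum_{j=1}^N\omega_j\|y_j-X_jb\|+\lambda\|b\|_1,\qquad\text{where}\quad\sum_{j=1}^N\omega_j^2=1,\tag{1.2}$$
and $(X_j,y_j)$ is the $j$th block of data. They observed numerically that it can exploit a noiseless block, and left its statistical guarantees open [7, Remark 3.12]. Their model allows many other losses, couplings of the scales, and penalties, which raises the question of how much can be gained over (1.2).

Known limits of convex estimation concern narrower families. Optimal separable losses for identically distributed errors are found in [4, 11]. In [5], the loss is quadratic and the penalty is permutation invariant. The closest result is that of Compton and Schramm [8, Section 4.3]: a finite scalar convex loss, summed over the residuals, cannot recover $\overline b$ exactly when the number of noiseless observations is much smaller than $\sqrt{np}$.

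In the present paper, the objective need not be separable, symmetric, or smooth, and the loss and the penalty need not be distinct terms. Let $d$ be the effective dimension defined in (2.3). It equals $p$ if $k=p$ and behaves like $2k\ln(p/k)$ if $k/p$ is small. We ask whether some convex objective, fixed before $(X,y)$ is drawn, has error below $\tau$ with high probability for all $k$-sparse vectors and all admissible noise levels. As $d\to\infty$, the answers are as follows, to first order.

- Suppose that the blocks have equal sizes and that their levels are bounded by $\varsigma_1,\dots,\varsigma_N$ in an unknown order. Then the condition
$$\frac1N\sum_{j=1}^N\frac{\tau}{\sqrt{\varsigma_j^2+\tau^2}}\ge\sqrt{\frac dn}\tag{1.3}$$
is necessary, and it is sufficient if $m\to\infty$ (Theorem 5.1).
- Suppose that the sizes are arbitrary and that $\sigma_j\le\varsigma_j$ for at least one unknown $j$. Then the condition
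$$\sum_{j=1}^N\frac d{n_j}\Big(1+\frac{\varsigma_j^2}{\tau^2}\Big)\le1\tag{1.4}$$
is necessary and sufficient (Theorem 5.2).

In both cases, (1.2) attains the threshold. For $N=1$, the two conditions reduce to $\tau^2\ge\varsigma_1^2d/(n-d)$, the known noise sensitivity of the lasso [10, 17]. For $N$ large blocks of equal size and $k=p$, (1.4) shows that the squared error is about $N$ times that of least squares on the best block (Example 5.5).

## 2 Gaussian comparison and effective dimension

### 2.1 Notation and background

The class of proper lower semicontinuous convex functions on a Euclidean space $\mathcal H$ is $\Gamma_0(\mathcal H)$; see [3] for convex analysis. The symbols $\zeta\in\mathbb R$, $g\in\mathbb R^p$, and $h\in\mathbb R^n$ denote standard Gaussian variables, independent of each other and of $(X,e)$. We fix $\eta\in\,]0,1[$. The letter $c$ denotes positive constants that depend only on $\eta$ and may change from line to line. We set, entrywise,
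$$s(\sigma,t)=\sqrt{\sigma^2+t^2}\qquad\text{and}\qquad\rho(\sigma,t)=t/s(\sigma,t).$$
Note that $\rho(\sigma,(1+\delta)t)\le(1+\delta)\rho(\sigma,t)$ for $\delta\ge0$ and $t>0$.

The Gaussian Poincaré inequality states that, for $\phi$ locally Lipschitz,
$$\operatorname{Var}\phi(g)\le\mathsf E\|\nabla\phi(g)\|^2.\tag{2.1}$$
By Cauchy–Schwarz, for every square-integrable $Y$ and every event $\mathcal E$ of positive probability,
$$\big|\mathsf E[Y\mid\mathcal E]-\mathsf EY\big|\le\sqrt{\operatorname{Var}Y/\mathsf P(\mathcal E)}.\tag{2.2}$$

### 2.2 Two lemmas

The use of Gordon's inequality for the precise analysis of convex estimators is due to [18, 19], and part (i) below is standard.

**Lemma 2.1** *Let $A$ and $B$ be nonempty compact subsets of Euclidean spaces, let $u\colon A\to\mathbb R^n$, $w\colon B\to\mathbb R^p$, and $\Psi\colon A\times B\to\mathbb R$ be continuous, and let $\ell\in\mathbb R$. Then the following hold:*

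*(i) With $\operatorname{opt}$ standing for either $\min_A\max_B$ or $\min_B\max_A$,*
$$\mathsf P\big[\operatorname{opt}(\langle u,Xw\rangle+\Psi)\le\ell\big]\le2\,\mathsf P\big[\operatorname{opt}(\|u\|\langle g,w\rangle+\|w\|\langle h,u\rangle+\Psi)\le\ell\big].$$

*(ii) If $\|u\|=1$, $\|w\|\le t$, and $\operatorname{opt}=\min_A\max_B$, the factor $\|w\|$ may be replaced by $t$.*

*Proof.* Let $(P_{ij})$ and $(Q_{ij})$ be finite centered Gaussian arrays such that $\mathsf EP_{ij}P_{i'j'}\ge\mathsf EQ_{ij}Q_{i'j'}$, with equality when $i=i'$. Gordon's inequality [13] asserts that $\min_i\max_j(P_{ij}+\Psi_{ij})$ stochastically dominates $\min_i\max_j(Q_{ij}+\Psi_{ij})$. It extends to our index sets by approximation.

Add to $\langle u,Xw\rangle$ the term $\|u\|\|w\|\zeta$ in (i), and the term $t\zeta$ in (ii). The differences of covariances are then, respectively,
$$(\|u\|\|u'\|-\langle u,u'\rangle)(\|w\|\|w'\|-\langle w,w'\rangle)\quad\text{and}\quad(1-\langle u,u'\rangle)(t^2-\langle w,w'\rangle).$$
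Thus Gordon's inequality applies. Restricting to the event $\{\zeta\le0\}$ gives the factor $2$. ∎

By symmetry, the signs of $X$, $g$, and $h$ in Lemma 2.1 can be changed separately. The next lemma uses a localization argument in the spirit of [6].

**Lemma 2.2** *Let $J$ be a closed interval and let $(\phi(x))_{x\in J}$ be $L$-Lipschitz functions of a standard Gaussian vector, where $L>0$. Suppose that $\phi$ is convex and continuous in $x$, and that $\mathsf E\phi$ has compact sublevel sets. Then $\min_J\mathsf E\phi\le\mathsf E\inf_J\phi+17L$.*

*Proof.* The function $\mathsf E\phi$ is convex, and continuous by dominated convergence. Assume that its minimum is $0$, attained at $x_0$. Write $\{\mathsf E\phi\le6L\}=[x_-,x_+]$ and let $x_1$ be the midpoint. By (2.1), with probability at least $5/9$, we have $|\phi-\mathsf E\phi|\le3L$ at these four points. On this event, $\phi\le9L$ on $[x_-,x_+]$, and hence
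$$(\forall x\in[x_-,x_+])\quad\phi(x)\ge2\phi(x_1)-\phi(2x_1-x)\ge-15L.$$
If $J$ extends beyond $x_+$, then $\phi(x_+)\ge3L\ge\phi(x_0)$, so that $\phi\ge3L$ to the right of $x_+$. The same holds to the left of $x_-$. Since $\inf_J\phi$ is $L$-Lipschitz, (2.2) gives the claim. ∎

### 2.3 Effective dimension

Set
$$d=\min_{x\ge0}\Big(k(1+x^2)+(p-k)\,\mathsf E(|\zeta|-x)_+^2\Big),\tag{2.3}$$
and let $\lambda$ be the minimizer. This is the usual expression for the sample size of noiseless $\ell^1$ recovery [1, 10]. The optimality condition is $k\lambda=(p-k)\mathsf E(|\zeta|-\lambda)_+$. Together with Gaussian integration by parts, it gives
$$d=k+(p-k)\,\mathsf P[|\zeta|>\lambda].\tag{2.4}$$

Let $\mathcal B$ be the set of signed permutations of $(k,k-1,\dots,1,0,\dots,0)\in\mathbb R^p$. We show that every vertex cone of its convex hull has width about $\sqrt d$ or more. Permutation polytopes play related roles in [1, 5], and the interchange of minimum and expectation below is akin to one in [12].

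**Lemma 2.3** *Let $v\in\mathcal B$ and let $K$ be the convex cone generated by $\mathcal B-v$. Then $\mathsf E\|\operatorname{proj}_Kg\|\ge\sqrt d-cd^{1/4}$.*

*Proof.* Assume that $v=(k,\dots,1,0,\dots,0)$. Testing against transpositions and sign changes shows that every $z$ in the polar cone $K^\ominus$ satisfies $z_1\ge\dots\ge z_k\ge0$ and $|z_i|\le z_k$ for $i>k$. For $x\ge0$, set $Q_x=\{x\}^k\times[-x,x]^{p-k}$. Then $z=q+a$, where $q\in Q_{z_k}$ and $a$ is nonnegative, nonincreasing, and supported on $\{1,\dots,k\}$.

Two summations by parts and the bound $\sqrt i-\sqrt{i-1}\le1/\sqrt i$ give $\langle g,a\rangle\le Z\|a\|$, where
$$Z=\sqrt{1+\ln k}\;\max_{i\le k}\frac{|g_1+\dots+g_i|}{\sqrt i},\qquad\mathsf EZ\le c(1+\ln k)\le cd^{1/4}.$$
Since $\langle q,a\rangle\ge0$, we obtain $\|g-z\|^2\ge\|g-q\|^2-Z^2$. Therefore
$$\|\operatorname{proj}_Kg\|=\operatorname{dist}(g,K^\ominus)\ge\inf_{x\ge0}\operatorname{dist}(g,Q_x)-Z.$$
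The second moment of $\operatorname{dist}(g,Q_x)$ is the expression minimized in (2.3), so its mean is at least $\sqrt d-1$ by (2.1). This distance is convex in $x$ and its mean is coercive. Lemma 2.2 concludes the proof. ∎

## 3 Optimization model and a necessary condition

**Problem 3.1** Let $l\ge0$ be an integer and let $F\in\Gamma_0(\mathbb R^n\times\mathbb R^p\times\mathbb R^l)$ be deterministic. The task is to
$$\underset{b\in\mathbb R^p,\ a\in\mathbb R^l}{\text{minimize}}\quad F(y-Xb,b,a).$$
For $\tau>0$, we denote by $\mathcal A_F(\tau)$ the event that solutions with finite objective value exist and that all of them satisfy $\|b-\overline b\|<\tau$.

**Remark 3.2**

(i) The perspective model [7, Problem 3.1] is the special case in which $a$ collects the scales, provided its functions and penalty operators do not depend on the data. They may depend on $k$, $\tau$, the blocks, and the class of admissible noise levels.

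(ii) Problem (1.2) belongs to that model, since minimizing the perspective of $\|\cdot\|^2+\omega_j^2/4$ over its scale gives $\omega_j\|\cdot\|$. By homogeneity, every exponent $q$ in [7, Example 3.10] likewise gives a multiple of the Euclidean norm.

(iii) Multistage reweighting schemes are not of the above form. Neither are reparametrizations in which $y$ multiplies an optimization variable, as in [9].

Both lower bounds rest on the next result. Its vector $\gamma$ can be read as the weights that $F$ gives to the observations under a least favorable noise vector $\sigma^*$. Accuracy forces large weights on the precise observations, which is (ii). Convexity limits these weights, which is (iii).

**Proposition 3.3** *Let $\mathcal S$ be a nonempty finite set of noise vectors, let $0<\tau<t$, and set $s_{\max}=\max_{\sigma\in\mathcal S}\|s(\sigma,t)\|_\infty$. Suppose that $\mathsf P(\mathcal A_F(\tau))>\eta$ for every $\sigma\in\mathcal S$ and every $k$-sparse $\overline b$. Then there exist $\sigma^*\in\mathcal S$, numbers $(\tau_\sigma)_{\sigma\in\mathcal S}$ in $[0,\tau]$, $\gamma\in\mathbb R^n$, and $\kappa\ge0$ such that the following hold:*

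*(i) $\kappa\ge\sqrt d-cd^{1/4}$.*

*(ii) $\kappa\le\langle\gamma,\rho(\sigma^*,t)\rangle+ct/(t-\tau)$.*

*(iii) $(\forall\sigma\in\mathcal S)$ $\langle\gamma,s(\sigma,\tau_\sigma)-s(\sigma^*,t)\rangle+\kappa(t-\tau_\sigma)\le cs_{\max}$.*

*(iv) $(\forall q\in\mathbb R^n)$ $\langle\gamma,q\rangle\le\|q\|+c\|q\|_\infty$.*

*Proof.* We use only the finitely many instances $(\sigma,\overline b)=(\sigma,Mv)$ with $\sigma\in\mathcal S$ and $v\in\mathcal B$. The number $M$ is specified in Step 6, independently of the objective. Fix $R$ such that $\mathsf P[\|\varepsilon\|+\tau\|X\|>R]\le\eta/4$ for every $\sigma\in\mathcal S$.

*Step 1: Regularization.* Add to $F$ a small multiple of the squared norm of its argument. On $\mathcal A_F(\tau)$, the regularized solution converges to a solution of Problem 3.1 as the multiple tends to $0$, by Tikhonov regularization [3]. By Fatou's lemma, some positive multiple preserves the hypothesis for all our instances. Minimizing over $a$ then produces a strongly convex $G\in\Gamma_0(\mathbb R^n\times\mathbb R^p)$. Write $\mathcal A=\mathcal A_G(\tau)$ and $V=\inf_bG(y-Xb,b)$.

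*Step 2: A least favorable instance.* For each instance, take a median of $V$ conditional on $\mathcal A$. Let $\ell_0$ be the largest of these medians, attained at $(\sigma^*,Mv^*)$. Then
$$\mathsf P(\mathcal A\cap\{V\le\ell_0\})\ge\eta/2\quad\text{for every instance},\tag{3.1}$$
$$\mathsf P(\mathcal A\cap\{V\ge\ell_0\})\ge\eta/2\quad\text{for }(\sigma^*,Mv^*).\tag{3.2}$$
For $\ell\ge\ell_0$, define the compact convex set $C_\ell=\{(r,w)\mid G(r,Mv^*+w)\le\ell\}$. By (3.1), the choice of $R$, and convexity,
$$(\forall v\in\operatorname{conv}\mathcal B-v^*)(\exists\,(r,w))\quad\|r\|\le R,\quad\|w\|\le\tau,\quad(r,Mv+w)\in C_{\ell_0}.\tag{3.3}$$

*Step 3: Comparison.* From now on, $\overline b=Mv^*$. Set
$$\Delta_\ell(z,x)=\min\big\{\|z-r\|-\langle g,w\rangle\ \big|\ (r,w)\in C_\ell,\ \|w\|\le x\big\}.$$
This function is lower semicontinuous and jointly convex in $(z,x)$. Where finite, it is $1$-Lipschitz in $z$ and $x$-Lipschitz in $g$. By (3.3) with $v=0$, it is finite for $x\ge\tau$. We claim that, for fixed $\varepsilon$ and $\ell\ge\ell_0$,
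$$\mathsf P[\mathcal A\cap\{V\le\ell\}\mid\varepsilon]\le2\,\mathsf P\big[\min_{0\le x\le\tau}\Delta_\ell(\varepsilon+xh,x)\le0\ \big|\ \varepsilon\big],\tag{3.4}$$
$$\mathsf P[V\ge\ell\mid\varepsilon]\le2\,\mathsf P\big[\Delta_\ell(\varepsilon+th,t)\ge0\ \big|\ \varepsilon\big].\tag{3.5}$$

On $\mathcal A\cap\{V\le\ell\}$, the minimum of $\max_{\|u\|=1}\langle u,\varepsilon-r-Xw\rangle$ over $C_\ell\cap\{\|w\|\le\tau\}$ is zero. Lemma 2.1(i) replaces this maximum by $\|\varepsilon+\|w\|h-r\|-\langle g,w\rangle$, which gives (3.4).

Now suppose that $V\ge\ell$. Then $\varepsilon$ is not interior to the convex set $E=\{r+Xw\mid(r,w)\in C_\ell\}$. Indeed, if $\ell=\min G$, then $E$ is a singleton. If $\ell>\min G$, an interior point of $E$ is a strict convex combination of a point of $E$ and the image of the minimizer of $G$, which would force $V<\ell$. By separation,
$$\min_{\|u\|=1}\ \max_{(r,w)\in C_\ell,\ \|w\|\le t}\langle u,r+Xw-\varepsilon\rangle\le0.$$
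Lemma 2.1(ii) replaces the objective by $\langle g,w\rangle+\langle u,r-\varepsilon-th\rangle$. Its min-max value is at least its max-min value, which is $-\Delta_\ell(\varepsilon+th,t)$. This gives (3.5).

*Step 4: Concentration.* Let $\sigma\in\mathcal S$ and consider $\phi(x)=\Delta_{\ell_0}(\sigma\odot e+xh,x)$ on the deterministic compact subinterval of $[0,\tau]$ where it is finite. It is convex and continuous in $x$, and $\sqrt2s_{\max}$-Lipschitz in $(e,g,h)$. By (3.1) and (3.4), $\min\phi\le0$ with probability at least $\eta/4$. Hence (2.2) and Lemma 2.2 provide a deterministic $\tau_\sigma\in[0,\tau]$ such that
$$\mathsf E\,\Delta_{\ell_0}(\sigma\odot e+\tau_\sigma h,\tau_\sigma)\le cs_{\max}.\tag{3.6}$$

Next, take $\varepsilon=\sigma^*\odot e$ and $z=\varepsilon+th$, and let $\mathcal A'$ be the event in (3.2). With probability at least $\eta/4$, we have $\mathsf P[\mathcal A'\mid\varepsilon]\ge\eta/4$. For such $\varepsilon$, let $\ell(\varepsilon)\ge\ell_0$ be the least median of $V$ given $\varepsilon$ and $\mathcal A'$. At $\ell=\ell(\varepsilon)$, the left-hand sides of (3.4) and (3.5) are at least $\eta/8$. The random variables on the right-hand sides are $\sqrt2t$-Lipschitz in $(g,h)$. By (2.1), (2.2), and Chebyshev's inequality, there are therefore a number $\alpha=ct$ and an event $\mathcal E$ of probability at least $\eta/8$ on which
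$$\min_{0\le x\le\tau}\Delta_{\ell(\varepsilon)}(\varepsilon+xh,x)\le\alpha\qquad\text{and}\qquad\Delta_{\ell(\varepsilon)}(z,t)\ge-\alpha.\tag{3.7}$$

*Step 5: Multipliers that depend only on $(z,g)$.* Let $C$ be the union of the nested sets $C_\ell$ for which $\ell\ge\ell_0$ and $\Delta_\ell(z,t)\ge-\alpha$. This convex set is determined by $(z,g)$. On $\mathcal E$, it contains $C_{\ell(\varepsilon)}$, and hence $C_{\ell_0}$.

Suppose that $C\ne\varnothing$. The convex function $\|z-r\|-\langle g,w\rangle+\alpha$ is nonnegative on $C\cap\{\|w\|\le t\}$, and $C$ contains a point with $\|w\|\le\tau<t$. Slater's condition gives a multiplier $\widetilde\kappa\ge0$ for the constraint $\|w\|\le t$. The minimax theorem, applied to $\|z-r\|=\max_{\|\nu\|\le1}\langle\nu,z-r\rangle$, then gives $\nu$ with $\|\nu\|\le1$ such that
$$(\forall(r,w)\in C)\quad\langle\nu,z-r\rangle-\langle g,w\rangle+\alpha+\widetilde\kappa(\|w\|-t)\ge0.\tag{3.8}$$
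Choose the pair $(\nu,\widetilde\kappa)$ of least norm, which is $(0,0)$ if $C=\varnothing$. It is a measurable function of $(z,g)$.

Write $z=s(\sigma^*,t)\odot\xi$ and $h=\rho(\sigma^*,t)\odot\xi+h'$. Then $\xi$ is standard Gaussian, the vectors $\xi$, $g$, $h'$ are independent, and $h'$ has independent centered entries of variance at most $1$. Since $\nu$ depends only on $(\xi,g)$,
$$\mathsf E\langle\nu,h'\rangle=0\qquad\text{and}\qquad\mathsf E\langle\nu,h'\rangle^2\le1.\tag{3.9}$$
Define $\gamma=\mathsf E[\nu\odot\xi\mid\mathcal E]$ and $\kappa=\mathsf E[\widetilde\kappa\mid\mathcal E]$. The latter is finite by (3.10) below.

*Step 6: The four inequalities.*

(i): Let $K$ be the convex cone generated by $\mathcal B-v^*$. Since $\mathcal B$ is finite, there is $r_0>0$, depending only on $\mathcal B$, such that every $v\in K$ with $\|v\|\le r_0$ lies in $\operatorname{conv}\mathcal B-v^*$. Take $v$ of norm $r_0$ in the direction of $\operatorname{proj}_Kg$ and insert the point given by (3.3) in (3.8). On $\mathcal E$, we get
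$$\widetilde\kappa\ge\|\operatorname{proj}_Kg\|-\frac{\|z\|+R+\tau\|g\|+\alpha}{Mr_0},$$
which also holds trivially if $\operatorname{proj}_Kg=0$. We fix $M=8(\sqrt ns_{\max}+R+\tau\sqrt p+\alpha)/(\eta r_0)$, so that the fraction has conditional mean at most $1$. The claim follows from (2.2) and Lemma 2.3.

(ii): On $\mathcal E$, take $x\le\tau$ and $(r,w)$ attaining the first minimum in (3.7). Since $z=\varepsilon+xh+(t-x)h$, (3.8) yields $0\le2\alpha+(t-x)(\langle\nu,h\rangle-\widetilde\kappa)$. Thus
$$\widetilde\kappa\le\langle\nu\odot\xi,\rho(\sigma^*,t)\rangle+\langle\nu,h'\rangle+\frac{2\alpha}{t-\tau}.\tag{3.10}$$
Take conditional means and use (2.2) and (3.9).

(iii): Set $Y=\Delta_{\ell_0}(s(\sigma,\tau_\sigma)\odot\xi,\tau_\sigma)$. It has the same law as the variable in (3.6), and its variance is at most $2s_{\max}^2$. Inserting its minimizer in (3.8) gives, on $\mathcal E$,
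$$\langle\nu\odot\xi,s(\sigma,\tau_\sigma)-s(\sigma^*,t)\rangle+\widetilde\kappa(t-\tau_\sigma)\le Y+\alpha.$$
Take conditional means and use (2.2).

(iv): We have $\langle\nu\odot\xi,q\rangle\le\|q\odot\xi\|$. The right-hand side has mean at most $\|q\|$ and variance at most $\|q\|_\infty^2$. Apply (2.2). ∎

## 4 The weighted heteroscedastic scaled lasso

We now bound the error of (1.2), with $\lambda$ the minimizer in (2.3). This tuning uses $k$ but not the noise levels. We write $\mathcal A_\omega$ for the corresponding event $\mathcal A_F$.

**Proposition 4.1** *There is a constant $c_0$, depending only on $\eta$, with the following property. Let $t>0$ and let $(\omega_j)$ be positive weights such that $\sum_j\omega_j^2=1$ and $\omega_j^2d\le n_j$ for every $j$. Suppose that*
$$\sum_{j=1}^N\omega_j\sqrt{n_j}\,\rho(\sigma_j,t)\ge\sqrt d+c_0\big(d^{1/4}+\sqrt{d/m}\big).\tag{4.1}$$
*Then $\mathsf P(\mathcal A_\omega(t))\ge1-\eta$ for every $k$-sparse $\overline b$.*

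*Proof.* Set $\delta=d^{-1/4}+m^{-1/2}\le2$, $\tau=t/(1+\delta)$, and $z_x=\varepsilon+xh$. Let $U$ be the product of the centered balls of radii $\omega_j$ in $\mathbb R^{n_j}$, and define
$$f(r)=\sum_j\omega_j\|r_j\|=\max_{u\in U}\langle u,r\rangle,\qquad\theta(w)=\lambda\|\overline b+w\|_1-\lambda\|\overline b\|_1.$$
By convexity, $\mathcal A_\omega(t)$ occurs if the minimum of $f(\varepsilon-Xw)+\theta(w)$ on the sphere $\|w\|=t$ exceeds its minimum on the ball $\|w\|\le t$.

We apply Lemma 2.1(i) conditionally on $\varepsilon$. On the sphere, we restrict $u$ to $\|u\|=1$. On the ball, we first exchange the minimum and the maximum. It thus suffices to find a function $\ell(\varepsilon)$ such that $\Phi_2<\ell(\varepsilon)<\Phi_1$ with probability at least $1-\eta/4$, where
$$\Phi_1=f(z_t)+\min_{\|w\|=t}\big(\theta(w)-\langle g,w\rangle\big),$$
$$\Phi_2=\max_{u\in U}\ \min_{\|w\|\le t}\big(\langle u,z_{\|w\|}\rangle-\|u\|\langle g,w\rangle+\theta(w)\big).$$
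We call an estimate *typical* if it fails with probability at most $\eta/40$ for a suitable constant. Fewer than ten such estimates are used.

*Step 1: The penalty.* Set $Q=\partial\theta(0)$. By (2.3), $\operatorname{dist}(0,Q)^2\le d$ and $\mathsf E\operatorname{dist}(g,Q)^2\le d$. Hence, typically, $\operatorname{dist}(g,Q)\le\Lambda$, where $\Lambda=\sqrt d+c$. Set $\mu=\tau/\Lambda$ and, for $\beta\in[0,1]$,
$$\psi(\beta)=\min_w\Big(\theta(w)-\beta\langle g,w\rangle+\frac{\|w\|^2}{2\mu}\Big).$$
If $w_\beta$ is the minimizer, then $\overline b+w_\beta$ is the soft thresholding of $\overline b+\mu\beta g$ at level $\mu\lambda$. Monotonicity of $\partial\theta$ gives
$$\|w_\beta\|\le\mu\operatorname{dist}(\beta g,Q)\le\mu\max\{\operatorname{dist}(0,Q),\operatorname{dist}(g,Q)\}.$$
Thus $\mathsf E\|w_\beta\|^2\le2\tau^2$, and $\|w_\beta\|\le\tau$ for all $\beta$ when $\operatorname{dist}(g,Q)\le\Lambda$.

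We have $\psi'(\beta)=-\langle g,w_\beta\rangle$. Integration by parts and (2.4) give $\mathsf E\langle g,w_\beta\rangle\le\mu\beta d$. For $0<\beta<1$, we also have
$$\lambda^2\,\mathsf P[\beta|\zeta|>\lambda]\le\lambda^2e^{-\lambda^2(1-\beta)}\,\mathsf P[|\zeta|>\lambda]\le\frac{\mathsf P[|\zeta|>\lambda]}{1-\beta}.$$
Since $\beta^2\zeta^2\le2(|\zeta|-\lambda)_+^2+2\lambda^2$, it follows from (2.1), (2.3), and (2.4) that
$$\operatorname{Var}\langle g,w_\beta\rangle\le2\mathsf E\|w_\beta\|^2+2\mu^2\Big(k+(p-k)\mathsf E\big[\beta^2\zeta^21_{\{\beta|\zeta|>\lambda\}}\big]\Big)\le\frac{c\tau^2}{1-\beta}.$$
Therefore $\mathsf E\int_0^1|\psi'-\mathsf E\psi'|\le c\tau$ and, typically,
$$(\forall\beta\in[0,1])\quad\psi(\beta)\le\psi(1)+\frac{\mu d}2(1-\beta^2)+c\tau.\tag{4.2}$$
Now define
$$H(r)=\max_{u\in U}\Big(\langle u,r\rangle+\frac{\mu d}2(1-\|u\|^2)\Big)=f(r)+\sum_j\frac{(\mu d\,\omega_j-\|r_j\|)_+^2}{2\mu d}.$$
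Choosing $w=w_{\|u\|}$ in $\Phi_2$ and using (4.2), we obtain
$$\Phi_2\le\max_{0\le x\le\tau}\Big(H(z_x)-\frac{x^2}{2\mu}\Big)+\psi(1)+c\tau.\tag{4.3}$$

On the other hand, the convex function $\theta-\langle g,\cdot\rangle$ has slope at least $-\operatorname{dist}(g,Q)\ge-\Lambda$ along every ray from $0$. On the sphere of radius $\tau$, it is at least $\psi(1)-\tau^2/(2\mu)$. Hence
$$\Phi_1\ge f(z_t)+\psi(1)-\frac{\tau^2}{2\mu}-(t-\tau)\Lambda.\tag{4.4}$$

*Step 2: The loss.* Fix $x>0$. Write $z_x=s(\sigma,x)\odot\xi$ and $h=\rho(\sigma,x)\odot\xi+h'$, with $h'$ independent of the standard Gaussian vector $\xi$. Let $\chi_j$ be the norm of the $j$th block of $\xi$. Then
$$\frac{\mathrm d}{\mathrm dx}H(z_x)=x\sum_j\min\Big\{\frac{\omega_j\chi_j}{s(\sigma_j,x)},\frac{\chi_j^2}{\mu d}\Big\}+\langle\nabla H(z_x),h'\rangle.\tag{4.5}$$
The $j$th summand, including the factor $x$, is $2\omega_j$-Lipschitz in $\chi_j$. The last term is centered given $\xi$ and has variance at most $1$. So (4.5) has variance at most $5$. The same is true for $f$, for which only the first entry of each minimum is present. Consequently, typically, all increments of $H(z_x)$ and $f(z_x)$ on $[0,t]$ are within $ct$ of their means.

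Set $Y_j=\chi_j/\sqrt{n_j}$. The mean of $\min\{Y_j,Y_j^2\}$ is positive and at least $1-\mathsf E|Y_j^2-1|\ge1-\sqrt{2/n_j}$. It is therefore at least $1/(1+c\delta)$. Define
$$\Sigma=\sum_j\omega_j\sqrt{n_j}\,\rho(\sigma_j,\tau)\,\mathsf E\min\{Y_j,Y_j^2\}.$$
By (4.1), $\Sigma\ge\sqrt d\,(1+c_0\delta)/(1+c\delta)$, while $\Lambda\le\sqrt d\,(1+c\delta)$. Thus
$$\Sigma-\Lambda\ge c_1\delta\sqrt d,\tag{4.6}$$
where $c_1>0$ can be made arbitrarily large by increasing $c_0$.

Since $\tau/(\mu d)\ge1/\sqrt d\ge\omega_j/\sqrt{n_j}$, the mean of (4.5) at $x=\tau$ is at least $\Sigma$. This mean, divided by $x$, is nonincreasing in $x$. It is therefore at least $x\Sigma/\tau\ge x/\mu$ on $]0,\tau]$. Likewise, the mean derivative of $f(z_x)$ is at least $\Sigma$ on $[\tau,t]$. Hence, on the typical event above,
$$\max_{0\le x\le\tau}\Big(H(z_x)-\frac{x^2}{2\mu}\Big)\le H(z_\tau)-\frac{\tau^2}{2\mu}+ct,\qquad f(z_t)\ge f(z_\tau)+(t-\tau)\Sigma-ct.\tag{4.7}$$
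Finally, $s(\sigma_j,\tau)\ge\tau\ge\mu d\,\omega_j/\sqrt{n_j}$ and $\mathsf E(1-Y_j)_+^2\le2/n_j$. It follows that the nonnegative variable $H(z_\tau)-f(z_\tau)$ has mean at most $\mu d/m$. Typically, then,
$$H(z_\tau)\le f(z_\tau)+ct\sqrt d/m.\tag{4.8}$$

*Step 3: Conclusion.* By (2.1), $\psi(1)$ is typically within $ct$ of its mean, and $f(z_\tau)$ is typically within $ct$ of its mean given $\varepsilon$. Set $\ell_1(\varepsilon)=\mathsf E[f(z_\tau)\mid\varepsilon]+\mathsf E\psi(1)-\tau^2/(2\mu)$. Combining (4.3), (4.4), (4.7), and (4.8), with probability at least $1-\eta/4$,
$$\Phi_2\le\ell_1(\varepsilon)+ct(1+\sqrt d/m)\qquad\text{and}\qquad\Phi_1\ge\ell_1(\varepsilon)+(t-\tau)(\Sigma-\Lambda)-ct.$$
By (4.6), $(t-\tau)(\Sigma-\Lambda)\ge c_1t\delta^2\sqrt d/3\ge c_1t(1+\sqrt d/m)/3$. For $c_0$ large enough, the two bounds are strictly separated, and we take their midpoint as $\ell(\varepsilon)$. ∎

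## 5 Thresholds and examples

### 5.1 Noise levels in unknown order

**Theorem 5.1** *In Model 1.1, suppose that all blocks have size $m$. Let $\varsigma\in[0,+\infty]^N$, and call $\sigma$ admissible if, for some permutation $\pi$, we have $\sigma_j\le\varsigma_{\pi(j)}$ for every $j$. Let $\tau>0$ and set*
$$S(\tau)=\sqrt{\frac mN}\sum_{j=1}^N\frac{\tau}{\sqrt{\varsigma_j^2+\tau^2}}.$$
*Then the following hold, for a constant $c$ depending only on $\eta$:*

*(i) Suppose that $S(\tau)<\sqrt d-cd^{1/4}$. Then, for every $F$ in Problem 3.1, there exist an admissible $\sigma$ and a $k$-sparse $\overline b$ such that $\mathsf P(\mathcal A_F(\tau))\le\eta$.*

*(ii) Suppose that $S(\tau)\ge\sqrt d+c(d^{1/4}+\sqrt{d/m})$, and set $\omega_j=1/\sqrt N$. Then $\mathsf P(\mathcal A_\omega(\tau))\ge1-\eta$ for every admissible $\sigma$ and every $k$-sparse $\overline b$.*

*Proof.* (i): Suppose that some $F$ violates the conclusion. Set $\delta=d^{-1/4}$ and $t=(1+\delta)\tau$. Let $\mathcal S$ consist of the block permutations of the truncated profile $(\min\{\varsigma_j,\delta t\sqrt n\})_j$, and apply Proposition 3.3. Write $s^*=s(\sigma^*,t)$ and $\rho^*=\rho(\sigma^*,t)$. Let $\overline\rho\in\,]0,1]$ be the average entry of $\rho^*$ and set $S'=\sqrt n\,\overline\rho$. Then
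$$S'\le(1+\delta)S(\tau)+1/\delta\qquad\text{and}\qquad s_{\max}\overline\rho/t\le1+\delta S'.\tag{5.1}$$
We shall test $\gamma$ only against block-constant vectors, so we may average it within blocks. By Proposition 3.3(iv), $\Gamma=\sum_{i=1}^n\gamma_i$ satisfies $\overline\rho\,\Gamma_+\le S'+c$. We claim that
$$\kappa\le(1+c\delta)S'+c/\delta.\tag{5.2}$$
This is clear if $\kappa\le\overline\rho\,\Gamma_+$, so assume that $\kappa>\overline\rho\,\Gamma_+$.

Choose $\sigma\in\mathcal S$ ordered in the same way as $\gamma$. The vector $s(\sigma,t)-s(\sigma,\tau_\sigma)$ is ordered in the opposite way, and it lies entrywise between $0$ and $(t-\tau_\sigma)\rho(\sigma,t)$. Chebyshev's sum inequality gives
$$\langle\gamma,s(\sigma,t)-s(\sigma,\tau_\sigma)\rangle\le(t-\tau_\sigma)\overline\rho\,\Gamma_+\le(t-\tau_\sigma)\kappa.$$
Hence Proposition 3.3(iii) yields $\langle\gamma,s(\sigma,t)-s^*\rangle\le cs_{\max}$. By the rearrangement inequality, it follows that
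$$\langle\gamma,s'-s^*\rangle\le cs_{\max}\tag{5.3}$$
for every $s'$ in the convex hull of the coordinate permutations of $s^*$.

Set $\overline s=t/\overline\rho$ and
$$s'_i=s_i^*+\overline s(\rho_i^*-\overline\rho)=(1-\rho_i^*)s_i^*+\rho_i^*\overline s.$$
The vectors $s'$ and $s^*$ have the same sum, and each $s_i'$ lies between $s_i^*$ and $\overline s$. Thus $(s_i'-x)_+\le(s_i^*-x)_+$ for $x\ge\overline s$, and $(x-s_i')_+\le(x-s_i^*)_+$ for $x\le\overline s$. Consequently, $\sum_i(s_i'-x)_+\le\sum_i(s_i^*-x)_+$ for every $x$. So $s'$ is majorized by $s^*$, and it lies in the above convex hull [15]. Now (5.3) and (5.1) give
$$\langle\gamma,\rho^*\rangle\le\overline\rho\,\Gamma+cs_{\max}/\overline s\le S'+c(1+\delta S').$$
Proposition 3.3(ii) then yields (5.2).

Combining (5.1), (5.2), and Proposition 3.3(i), we obtain $\sqrt d-cd^{1/4}\le(1+c\delta)S(\tau)$. Therefore $S(\tau)\ge\sqrt d-cd^{1/4}$, a contradiction once the constant in the statement is large enough.

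(ii): Since $\sqrt d\le S(\tau)\le\sqrt n$, we have $\omega_j^2d\le m$. For admissible $\sigma$, the left-hand side of (4.1) at $t=\tau$ is at least $S(\tau)$. Apply Proposition 4.1. ∎

### 5.2 One reliable block among blocks of arbitrary sizes

**Theorem 5.2** *In Model 1.1, let $\varsigma\in[0,+\infty[^N$, and call $\sigma$ admissible if $\sigma_j\le\varsigma_j$ for at least one $j$. Let $\tau>0$ and set*
$$T(\tau)=\bigg(\sum_{j=1}^N\frac{1+\varsigma_j^2/\tau^2}{n_j}\bigg)^{-1/2}.$$
*Then the following hold, for a constant $c$ depending only on $\eta$:*

*(i) Suppose that $T(\tau)<\sqrt d-cd^{1/4}$. Then, for every $F$ in Problem 3.1, there exist an admissible $\sigma$ and a $k$-sparse $\overline b$ such that $\mathsf P(\mathcal A_F(\tau))\le\eta$.*

*(ii) Suppose that $T(\tau)\ge\sqrt d+cd^{1/4}$, and set $\omega_j=T(\tau)/(\sqrt{n_j}\,\rho(\varsigma_j,\tau))$. Then $\mathsf P(\mathcal A_\omega(\tau))\ge1-\eta$ for every admissible $\sigma$ and every $k$-sparse $\overline b$.*

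*Proof.* (i): Suppose that some $F$ violates the conclusion. Set $t=(1+d^{-1/4})\tau$ and $\rho_j=\rho(\varsigma_j,t)$. For $L>0$, let $\sigma^{(j)}$ take the value $\varsigma_j$ on block $j$ and $L\rho_i$ on each block $i\ne j$. Apply Proposition 3.3 to $\mathcal S=\{\sigma^{(1)},\dots,\sigma^{(N)}\}$.

By parts (iv) and (ii) of that proposition, $(\gamma,\kappa)$ is bounded uniformly in $L$. Along some sequence $L\to\infty$, it converges and $\sigma^*=\sigma^{(j)}$ for a fixed $j$. Let $\Gamma_i$ be the sum of the limiting $\gamma$ over block $i$. Parts (i) and (ii) give $\Gamma_j\rho_j\ge\sqrt d-cd^{1/4}$. Part (iii) with $\sigma=\sigma^{(i)}$, divided by $L$, gives $\Gamma_j\rho_j-\Gamma_i\rho_i\le c$ in the limit. Hence
$$(\forall i\in\{1,\dots,N\})\quad\Gamma_i\rho_i\ge\sqrt d-cd^{1/4}.$$
Let $q$ take the value $1/(n_i\rho_i)$ on block $i$. Then $\|q\|=T(t)^{-1}$ and $\|q\|_\infty\le T(t)^{-2}$. Part (iv) yields
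$$\big(\sqrt d-cd^{1/4}\big)T(t)^{-2}\le\langle\gamma,q\rangle\le T(t)^{-1}+cT(t)^{-2}.$$
Since $T(t)\le(1+d^{-1/4})T(\tau)$, we get $T(\tau)\ge\sqrt d-cd^{1/4}$, a contradiction as before.

(ii): We have $\sum_j\omega_j^2=1$ and $n_j\ge T(\tau)^2\ge d$. Thus $\omega_j^2d\le n_j$ and $\sqrt{d/m}\le1\le d^{1/4}$. If $\sigma_j\le\varsigma_j$, the $j$th term of (4.1) at $t=\tau$ is at least $T(\tau)$. Apply Proposition 4.1. ∎

When the bounds $\varsigma_j$ are equal, these weights are proportional to $1/\sqrt{n_j}$. They then require no knowledge of $\varsigma$ or $\tau$.

**Corollary 5.3** *Consider a sequence of instances of Theorem 5.2 such that $\varsigma\ne0$, $d\to\infty$, and $\limsup d\sum_j1/n_j<1$. Set*
$$\tau_*^2=\frac{d\sum_j\varsigma_j^2/n_j}{1-d\sum_j1/n_j}$$
*and fix $\epsilon\in\,]0,1[$. For every sequence of objectives $F$ as in Problem 3.1, the worst-case probability of $\mathcal A_F((1-\epsilon)\tau_*)$ tends to $0$. With the weights of Theorem 5.2(ii), the worst-case probability of $\mathcal A_\omega((1+\epsilon)\tau_*)$ tends to $1$.*

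*Proof.* With $A=d\sum_j1/n_j$, we have $d/T(x\tau_*)^2=1+(1-A)(x^{-2}-1)$. For $x=1\pm\epsilon$, this stays bounded away from $1$. Apply Theorem 5.2 with arbitrarily small $\eta$. ∎

### 5.3 Examples

**Example 5.4 (a hidden set of precise observations)** In Theorem 5.1, suppose that blocks containing $n_0$ observations in total have level at most $\varsigma_0$, and that the others are unrestricted. Then $S(\tau)=n_0\rho(\varsigma_0,\tau)/\sqrt n$. As $d\to\infty$, any objective with worst-case success probability above $\eta$ at radius $\tau$ requires
$$n_0^2\ge(1-o(1))\,nd\,(1+\varsigma_0^2/\tau^2).$$
With $m=1$, $k=p$, and $\varsigma_0=0$, this is a barrier of the same order $\sqrt{np}$ as in [8]. Here it also covers nonseparable objectives, concomitant scales, penalties, and positive noise. The constant is sharp if $m\to\infty$. For bounded $m$, our bounds determine the required $n_0$ only up to a factor depending on $\eta$.

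The last example shows that $F$ must be fixed before $X$ is drawn. Its convex hull construction is related to the one used in parametric programming in [2].

**Example 5.5 (a loss tailored to the design)** Let $k=p$ and let all blocks have size $m>p$, so that each $X_j$ has rank $p$ almost surely. For $r\in\mathbb R^n$, let $\widehat b_j(r)$ be the least squares fit on block $j$. Let $J(r)$ be the set of indices minimizing $\|r_j-X_j\widehat b_j(r)\|$. There is a norm $\|\cdot\|_X$, depending only on $X$, such that
$$(\forall y\in\mathbb R^n)\quad\operatorname*{Argmin}_{b\in\mathbb R^p}\|y-Xb\|_X=\operatorname{conv}\{\widehat b_j(y)\mid j\in J(y)\}.\tag{5.4}$$
In addition, the following hold:

(i) If some block is noiseless, (5.4) equals $\{\overline b\}$ almost surely. Thus $m=p+1$ suffices, whereas Theorem 5.2 requires $m\ge(1-o(1))Np$ of every design-independent objective.

(ii) Let $N$ be fixed, $p\to\infty$, $\limsup Np/m<1$, and $\min_j\sigma_j\le1$. Then every point of (5.4) has squared error at most $(1+o_{\mathsf P}(1))\,p/(m-p)$. By Corollary 5.3, the optimal worst-case value for design-independent objectives is $Np/(m-Np)$.

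*Proof.* Let $P$ be the orthogonal projector onto $(\operatorname{ran}X)^\perp$, and set
$$Z=\{r\in\mathbb R^n\mid\|Pr\|=1\text{ and }\widehat b_j(r)=0\text{ for some }j\in J(r)\}.$$
We have $\widehat b_j(r+Xb)=\widehat b_j(r)+b$ and $J(r+Xb)=J(r)$. The set $Z$ is compact and symmetric, and $P$ maps it onto the unit sphere of $\operatorname{ran}P$. Hence the convex hull of $Z\cup\{Xb\mid\|b\|\le1\}$ is the unit ball of a norm, which satisfies $\|r\|_X\ge\|Pr\|$.

If $Py=0$, both sides of (5.4) reduce to the exact fit. Otherwise, rescale so that $\|Py\|=1$. By strict convexity of the Euclidean ball, $\|y-Xb\|_X=1$ exactly when $y-Xb$ is a convex combination of points of $Z$ with projection $Py$. These points are the vectors $y-X\widehat b_j(y)$ with $j\in J(y)$, which proves (5.4).

(i): Almost surely, the blocks with zero least squares residual are exactly the noiseless ones.

(ii): The squared residual of block $j$ has the law of $\sigma_j^2\chi^2_{m-p}$, so every $j\in J(y)$ satisfies $\sigma_j\le1+o_{\mathsf P}(1)$. By Hotelling's identity, $\|\widehat b_j(y)-\overline b\|^2$ has the law of $\sigma_j^2\chi_p^2/\chi^2_{m-p+1}$, with independent chi-square variables. The claim follows since $N$ is fixed. ∎

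## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, Living on the edge: Phase transitions in convex programs with random data, *Inf. Inference*, vol. 3, 2014.

[2] M. Baes, M. Diehl, and I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming, *IEEE Trans. Automat. Control*, vol. 53, 2008.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] D. Bean, P. J. Bickel, N. El Karoui, and B. Yu, Optimal M-estimation in high-dimensional regression, *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[5] M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, arXiv:1903.10603.

[6] S. Chatterjee, A new perspective on least squares under convex constraint, *Ann. Statist.*, vol. 42, 2014.

[7] P. L. Combettes and C. L. Müller, Perspective maximum likelihood-type estimation via proximal decomposition, arXiv:1805.06098.

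[8] S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.

[9] A. S. Dalalyan, M. Hebiri, K. Méziani, and J. Salmon, Learning heteroscedastic models by convex programming under group sparsity, arXiv:1304.4549.

[10] D. L. Donoho, A. Maleki, and A. Montanari, The noise-sensitivity phase transition in compressed sensing, arXiv:1004.1218.

[11] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, Optimal convex M-estimation via score matching, arXiv:2403.16688.

[12] R. Foygel and L. Mackey, Corrupted sensing: Novel guarantees for separating structured signals, *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[13] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.*, vol. 50, 1985.

[14] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[15] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

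[16] M. Massias, O. Fercoq, A. Gramfort, and J. Salmon, Generalized concomitant multi-task lasso for sparse multimodal regression, arXiv:1705.09778.

[17] S. Oymak, C. Thrampoulidis, and B. Hassibi, The squared-error of generalized LASSO: A precise analysis, arXiv:1311.0830.

[18] M. Stojnic, A framework to characterize performance of LASSO algorithms, arXiv:1303.7291.

[19] C. Thrampoulidis, S. Oymak, and B. Hassibi, Regularized linear regression: A precise analysis of the estimation error, *Proc. Conf. Learning Theory*, 2015.
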